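# Optimal Barrier Parameters for Data-Independent Convex Approximations of Packing and Covering Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m$ packing or covering constraints over a convex cone that has a $\nu$-self-concordant barrier. Tunçel and Nemirovski replaced these constraints by one $p$-norm or log-exp constraint, obtaining an $\epsilon$-approximation with barrier parameter $O(\nu\epsilon^{-2}\ln^2 m)$. We allow any convex replacement that is chosen independently of the data, and any self-concordant barrier for the resulting set. For $\epsilon\le\ln 2$, we prove that the best worst-case parameter is
$$\nu+\frac{\nu}{\epsilon^{2}}\ln^2\!\Big(1+\epsilon\sqrt{m/\nu}\Big)$$
up to absolute constant factors. Within this class, their bound is therefore optimal for $m\ge(\nu/\epsilon^2)^2$, including the square of the logarithm. The same conclusion holds for their bound on matrix inequalities. For $\epsilon\le 1/100$, we also give explicit packing instances on which no permutation-invariant replacement does better, even if it is chosen after seeing the data.

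**Keywords:** convex optimization, self-concordant barriers, lower bounds, interior-point methods, packing-covering problems

**AMS Subject Classification:** 90C25, 90C51, 90C22, 52A41

# 1 Introduction

The standard iteration bound for interior-point methods is proportional to $\sqrt\vartheta$, where $\vartheta$ is the parameter of the barrier in use. Let $\mathbf K$ be a convex cone with a barrier of parameter $\nu$, and let $A$ be a linear map sending $\mathbf K$ into $\mathbb R^m_+$. There are two simple ways to treat the packing set $\{x\in\mathbf K: Ax\le\mathbf 1\}$, where $\mathbf 1$ is the vector of ones:

- keep all the constraints and use a logarithmic term for each, which gives $\vartheta=\nu+m$;
- accept a relative error $\epsilon$, and replace $Ax\le \mathbf 1$ by $Ax\in S$ for a convex set $S$ close to the unit cube.

The same choice arises for the covering set $\{x\in\mathbf K:Ax\ge\mathbf 1\}$. Tunçel and Nemirovski [11] developed the second option. With $S$ defined by a $p$-norm or by a sum of exponentials, they obtained
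$$\vartheta=O\big(\nu\,\epsilon^{-2}\ln^2m\big),\tag{1}$$
and they extended this bound to linear matrix inequalities. Following them, we call $\mathbf K$ the *primary domain*, and the set defined by the remaining constraints the *secondary domain*.

The universal barrier [6] has parameter proportional to the dimension of $x$. Computable barriers come close to this for polyhedra [4] and for spectrahedra [10]. These results do not subsume (1), since $\nu$ can be far smaller than the dimension. For a product of $k$ Lorentz cones of any sizes, $\nu=2k$.

One could try to improve (1) by finding a better set $S$, or a better barrier for the same set. Earlier lower bounds bear on these two possibilities separately.

Epasto et al. [2] and Samakhoana and Grimmer [9] showed that a convex function within $\epsilon$ of the maximum of $m$ numbers has a gradient with Lipschitz constant $\Omega(\epsilon^{-1}\ln m)$ with respect to $\|\cdot\|_\infty$. This does not bound the barrier parameter, because nonsmooth sets can have very good barriers.

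Lower bounds valid for all barriers of a given set come from vertices [6, Proposition 2.3.6], from cross-ratios [3], and from widths of sections [7]. The work closest to ours is that of Bubeck, Cohen, Lee and Li [1]. For the $p$-norm ball in $\mathbb R^n$, $p>2$, they proved $\vartheta=\Omega(n^{1-2/p})$, and a nearly linear bound for barriers invariant under sign changes. We are not aware of an earlier lower bound that matches (1).

We vary the set and the barrier simultaneously. The main conclusions are these:

- We determine the best parameter obtainable from a data-independent set $S$, up to absolute constants, for all $m$, all $\nu\ge2$ and all $\epsilon\le\ln2$. For $m\ge(\nu/\epsilon^2)^2$, it has the order (1).
- For packing with $\epsilon\le1/100$, we construct an instance that is hard for all permutation-invariant sets $S$ at once.
- The parameter $O(p^2\nu)$ proved in [11] for the $p$-norm sets is optimal in the worst case, among all barriers, when $p\ge 2$ and $m\ge p^2\nu$.
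- If each constraint has its own variable right-hand side, a data-independent convex cone with error $\epsilon\le\ln 2$ needs a parameter of order $m$, even for $\nu=2$.

Our proofs borrow from two of the papers above. From [1] we take the use of an inscribed cube, and the observation that one can move far along a coordinate in which the barrier has little curvature. As in [9], we accumulate a gain along index sets of geometrically decreasing size. The new step is Lemma 2.1, which averages against the density $e^{-\beta F}$ and needs no symmetry of the barrier $F$.

The scope of the results should be kept in mind. They concern barrier parameters, and are not lower bounds on the running time of every algorithm. They do not cover approximations that both depend on the data and treat the constraints asymmetrically. Our absolute constants are large, and we have not tried to optimize them.

Section 2 proves the main theorem, and Section 3 presents the explicit instance. Section 4 treats barriers of the form used in [11] for linear programs. Section 5 considers matrix inequalities and variable right-hand sides. Section 6 deals with the $p$-norm sets and with a question of [11] on Lipschitz continuous gradients.

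# 2 Packing-Covering Sets

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. The number $\nu\ge2$ is an integer.

**Definition 2.1** *Let $G$ be a closed convex set with nonempty interior. A convex $\mathcal C^3$ function $F$ on $\operatorname{int}G$ is a $\vartheta$-self-concordant barrier ($\vartheta$-s.c.b.) for $G$ if it tends to $+\infty$ at every boundary point and, for all $x\in\operatorname{int}G$ and all $h$,*
$$|D^3F(x)[h,h,h]|\le2\big(D^2F(x)[h,h]\big)^{3/2},\qquad \big(DF(x)[h]\big)^2\le\vartheta D^2F(x)[h,h].$$

We use four standard facts; see [6, Chapter 2] and [5, Chapter 4].

- **(B1)** Composition with an affine map whose image meets $\operatorname{int}G$ gives a $\vartheta$-s.c.b. for the preimage of $G$. If two sets have a common interior point, the sum of their barriers is a barrier for the intersection, and the parameters add.
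- **(B2)** $DF(x)[y-x]\le\vartheta$ for all $x\in\operatorname{int}G$ and $y\in G$.
- **(B3)** Put $\rho=(D^2F(x)[h,h])^{1/2}$ and $\Delta=F(x+h)-F(x)-DF(x)[h]$. If $x+h\in\operatorname{int}G$, then $\Delta\ge\omega(\rho):=\rho-\ln(1+\rho)$. If $\rho<1$, then $x+h\in\operatorname{int}G$ and $\Delta\le-\rho-\ln(1-\rho)$.
- **(B4)** If a polyhedron in $\mathbb R^n$ has a vertex lying on exactly $n$ facets, each of its barriers has $\vartheta\ge n$.

The Lorentz cone $\mathbf L^d=\{(t,x)\in\mathbb R\times\mathbb R^d:\|x\|_2\le t\}$ has the 2-s.c.b. $-\ln(t^2-\|x\|_2^2)$.

**Definition 2.2** *A closed convex set $S\subset\mathbb R^m$ is an $\epsilon$-surrogate if*
$$[0,e^{-\epsilon}]^m\subseteq S\subseteq[0,1]^m\quad\text{(packing)}\qquad\text{or}\qquad[e^{\epsilon},\infty)^m\subseteq S\subseteq[1,\infty)^m\quad\text{(covering)}.$$
*A $\nu$-instance is a pair $(\mathbf K,A)$, where $\mathbf K$ is a closed convex cone that has a $\nu$-s.c.b., and $A$ is a linear map into $\mathbb R^m$ with $Ax>0$ on $\operatorname{int}\mathbf K$. We put*
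$$G(S):=\{x\in\mathbf K:Ax\in S\},\qquad \vartheta(S,\nu):=\sup_{(\mathbf K,A)}\ \inf\{\vartheta: G(S)\text{ has a }\vartheta\text{-s.c.b.}\},$$
*where the supremum is over all $\nu$-instances.*

Thus $S$ may depend on $m$, $\nu$ and $\epsilon$. The barrier may depend on the entire instance, and it need not be computable.

The instance $\mathbf K=\mathbb R^\nu_+$, $Ax=x_1\mathbf 1$, together with (B4), shows that
$$\vartheta(S,\nu)\ge\nu.\tag{2}$$

We call every covering surrogate *regular*. A packing surrogate is *regular* if, for every $y\in S$, it contains the box $[0,y/2]=\{z:0\le z\le y/2\}$. This holds automatically when $\epsilon\le\ln2$. It also holds, for any $\epsilon$, when $S$ is down-closed in $\mathbb R^m_+$, as the packing sets of [11] are.

## 2.1 Sets that contain a cube

If a set contains a cube and has a barrier parameter much smaller than its dimension, then it must extend well beyond the cube in many coordinates at once.

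**Lemma 2.1** *There are absolute constants $C_0\ge25$ and $c_0\in(0,1/2)$ with the following property. Let $Q\subset\mathbb R^n$ be a compact convex set that contains $[-\delta,\delta]^n$, $\delta>0$, and has a $\vartheta$-s.c.b. with $C_0\vartheta\le n$. Then there is a point $x$ with $\pm x\in\operatorname{int}Q$ such that $x_i\ge5\delta$ for at least $c_0n$ indices $i$.*

**Proof.** Scale so that $\delta=1$. Put $\beta=82^2$, $C_0=2\beta$ and $c_0=e^{-41^2}/16$. Let $F_0$ be the given barrier. By (B1), $F(x)=F_0(x)+F_0(-x)$ is a $2\vartheta$-s.c.b. for $P=Q\cap(-Q)$, which contains $[-1,1]^n$. Let $X$ be a random point of $\operatorname{int}P$ with density proportional to $e^{-\beta F}$. Let $M_i$ be the maximum of the conditional density of $X_i$ given the other coordinates.

$1^0$. We first show that $M_i$ is often small. Each conditional density $g$ is a unimodal $\mathcal C^1$ function on a bounded interval, and it tends to zero at both ends. Hence
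$$\int|g'(t)|\,dt=2\max g,\qquad-\int t\,g'(t)\,dt=1.$$
Since $-g'/g=\beta\,\partial_iF$, we obtain
$$\mathbf E\,|\beta\,\partial_iF(X)|=2\,\mathbf EM_i,\qquad\mathbf E\,[\beta X_i\,\partial_iF(X)]=1.$$
These expectations are finite because $P$ and $e^{-\beta F}$ are bounded.

Apply (B2) with $y$ equal to the sign vector of $\nabla F(x)$. This gives
$$\|\nabla F(x)\|_1\le2\vartheta+\langle\nabla F(x),x\rangle.$$
Multiplying by $\beta$ and taking expectations, we find $2\sum_i\mathbf EM_i\le2\beta\vartheta+n\le2n$. By Markov's inequality,
$$\sum_{i=1}^n\operatorname{Prob}\{M_i\le2\}\ge n/2.\tag{3}$$

$2^0$. Fix all coordinates except the $i$th, in such a way that $M_i\le2$. Let $\varphi(t)$ be $F$ as a function of the remaining coordinate, and let $t_0$ be its minimizer. Since $P$ is bounded, (B3) gives $\varphi''(t_0)>0$. Put $\sigma=(\beta\varphi''(t_0))^{-1/2}$.

The ratio $\omega(\rho)/\rho^2=\int_0^1s(1+\rho s)^{-1}ds$ is decreasing in $\rho$. So, on the domain of $\varphi$, (B3) yields
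$$\beta\,[\varphi(t_0+\sigma u)-\varphi(t_0)]\ge\beta\,\omega\big(|u|/\sqrt\beta\big)\ge\omega(|u|).$$
Consequently,
$$\frac1{M_i}=\int e^{-\beta[\varphi(t)-\varphi(t_0)]}dt\le2\sigma\int_0^\infty(1+u)e^{-u}du=4\sigma .$$
In particular, $\sigma\ge1/8$.

Now let $|u|\le41$, so that $\rho=|u|/\sqrt\beta\le1/2$. By (B3), the point $t_0+\sigma u$ is in the domain of $\varphi$, and
$$\beta\,[\varphi(t_0+\sigma u)-\varphi(t_0)]\le\beta\rho^2\le41^2 .$$
The conditional density at this point is therefore at least $e^{-41^2}/(4\sigma)$. On one of the two intervals $t_0\pm[40\sigma,41\sigma]$ we have $|t|\ge40\sigma\ge5$. Thus the conditional probability of $|X_i|\ge5$ is at least $e^{-41^2}/4=4c_0$.

$3^0$. By (3) and $2^0$, the expected number of indices with $|X_i|\ge5$ is at least $2c_0n$. Some $x\in\operatorname{int}P$ attains at least this number. Either $x$ or $-x$ has the required property. ■

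## 2.2 The lower bound

Fix a regular surrogate $S$ and a number $\vartheta>\vartheta(S,\nu)$. Put
$$k:=\lfloor\nu/2\rfloor,\qquad d:=\lceil C_0\vartheta/k\rceil,\qquad n:=kd,\qquad\delta:=d^{-1/2},\qquad\kappa:=\ln(2/c_0).$$
By (2) we have $\vartheta>k\ge\nu/3$. Hence
$$C_0\vartheta\le n\le2C_0\vartheta,\qquad\frac{\nu}{6C_0\vartheta}\le\delta^2\le\frac1{25}.\tag{4}$$

**Lemma 2.2** *Let $y\in S$ be positive, and let $J\subseteq\{1,\dots,m\}$ satisfy $|J|\ge n$. Then there are a positive $y'\in S$ and a set $J'\subseteq J$ with $|J'|\ge e^{-\kappa}|J|$ such that, for all $j\in J'$,*
$$y'_j\ge e^{\delta}y_j\quad\text{(packing)},\qquad y'_j\le e^{-\delta}y_j\quad\text{(covering)}.$$

**Proof.** $1^0$. We first find a multiple $z$ of $y$ such that
$$B(z):=\prod_{j=1}^m\big[(1-\delta)z_j,\,(1+\delta)z_j\big]\subseteq S.$$
In the packing case, take $z=y/(1+3\delta)$ and $\eta=4\delta/(1+3\delta)$. Then
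$$B(z)=(1-\eta)\,y+\eta\,[0,y/2],\tag{5}$$
and this box lies in $S$ by regularity and convexity. In the covering case, the recession cone of $S$ contains $\mathbb R^m_+$, so $z=y/(1-\delta)$ will do.

$2^0$. Give each index $j$ a label $(b,i)\in\{1,\dots,k\}\times\{1,\dots,d\}$. Do this so that each of the $n$ labels occurs at least $\lfloor|J|/n\rfloor\ge|J|/(2n)$ times in $J$. Let $\mathbf K=(\mathbf L^d)^k$, with variables $(t_b,x_b)$ for $b\le k$, and define
$$[A(t,x)]_j:=z_j\,(t_b+x_{b,i}),\qquad(b,i)\text{ being the label of }j.$$
This is a $\nu$-instance, so $G(S)$ has a $\vartheta$-s.c.b.

The point $(\mathbf 1,0)$ is interior to $\mathbf K$, and its image $z$ is interior to $S$. By (B1), the compact section
$$Q=\{x\in\mathbb R^n:\ \|x_b\|_2\le1\text{ for all }b,\ \ A(\mathbf 1,x)\in S\}$$
also has a $\vartheta$-s.c.b. It contains $[-\delta,\delta]^n$, because $\delta\sqrt d=1$ and $B(z)\subseteq S$.

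$3^0$. Take $x$ from Lemma 2.1. Let $J'$ consist of those $j\in J$ whose label satisfies $x_{b,i}\ge5\delta$. Then $|J'|\ge c_0|J|/2=e^{-\kappa}|J|$. Since $\pm x\in\operatorname{int}Q$, both vectors $A(\mathbf 1,\pm x)$ are positive and belong to $S$. Let $y'=A(\mathbf 1,x)$ for packing and $y'=A(\mathbf 1,-x)$ for covering. For $j\in J'$ we get, respectively,
$$\frac{y'_j}{y_j}\ge\frac{1+5\delta}{1+3\delta}\ge e^{\delta},\qquad\frac{y'_j}{y_j}\le\frac{1-5\delta}{1-\delta}\le e^{-\delta},$$
where we used $\delta\le1/5$. ■

Start with $y=\alpha\mathbf 1$ and $J=\{1,\dots,m\}$, and apply the lemma repeatedly. Step number $t$ is possible whenever $me^{-\kappa(t-1)}\ge n$. This proves the following.

**Corollary 2.1** *Suppose that $m\ge n$ and $\alpha\mathbf 1\in S$ with $\alpha>0$. Put $T=1+\lfloor\kappa^{-1}\ln(m/n)\rfloor$. Then some point of $S$ has at least $me^{-\kappa T}$ entries that are at least $\alpha e^{\delta T}$ (packing), or at most $\alpha e^{-\delta T}$ (covering).*

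Define
$$\Lambda(m,\nu,\epsilon):=\nu+\frac{\nu}{\epsilon^2}\ln^2\!\Big(1+\epsilon\sqrt{m/\nu}\Big).$$

**Proposition 2.1** *For every $\epsilon>0$, every regular $\epsilon$-surrogate $S\subset\mathbb R^m$ satisfies $\vartheta(S,\nu)\ge c\,\Lambda(m,\nu,\epsilon)$.*

**Proof.** Keep the notation above. If $m\ge n$, apply Corollary 2.1 with $\alpha=e^{-\epsilon}$ for packing, or $\alpha=e^{\epsilon}$ for covering. The outer inclusion in Definition 2.2 forces $\delta T\le\epsilon$. Hence
$$\delta\ln(m/n)\le\kappa\epsilon .$$
If $m<n$, this inequality is trivial.

Put $a=\epsilon\sqrt{m/\nu}$ and $u=\epsilon\sqrt{\vartheta/\nu}$. By (4), the last inequality gives
$$a^2\le2C_0\,u^2\exp\big\{\kappa\sqrt{6C_0}\,u\big\}.$$
Therefore $1+a\le e^{Cu}$, that is, $\vartheta\ge c\,\nu\epsilon^{-2}\ln^2(1+a)$. Now let $\vartheta$ decrease to $\vartheta(S,\nu)$, and combine the result with (2). ■

## 2.3 A matching construction

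To attain $\Lambda$, it suffices to apply the $p$-norm construction of [11] to groups of constraints.

**Proposition 2.2** *For every $\epsilon>0$, there are regular packing and covering $\epsilon$-surrogates $S\subset\mathbb R^m$ with $\vartheta(S,\nu)\le C\,\Lambda(m,\nu,\epsilon)$.*

**Proof.** Split the indices into $r=\lceil m/\ell\rceil$ groups of size at most $\ell$, and put $p=\max\{2,\epsilon^{-1}\ln\ell\}$. Let $q=p$ for packing and $q=-p$ for covering. Let $S$ consist of the vectors $z\ge0$ ($z>0$ for covering) such that $\sum_{j\in I}z_j^q\le1$ for every group $I$. Since $\ell e^{-\epsilon p}\le1$, this is a regular $\epsilon$-surrogate.

Let $(\mathbf K,A)$ be a $\nu$-instance, and let $F$ be a $\nu$-s.c.b. for $\mathbf K$. Put
$$f_I(x)=\operatorname{sign}(q)\Big[1-\Big(\sum_{j\in I}(Ax)_j^q\Big)^{1/q}\Big],\qquad \beta=\frac{2p+7}{3}.$$
By [11, inequality (13) and Section 3], each $f_I$ is concave on $\operatorname{int}\mathbf K$, and
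$$|D^3f_I(x)[h,h,h]|\le-3\beta\,D^2f_I(x)[h,h]\qquad\text{whenever }x\in\operatorname{int}\mathbf K,\ x\pm h\in\mathbf K .$$
Under these conditions, the compatibility theorem of [6], in the form [11, Lemma 2.2] with $G^+=\mathbb R^r_+$, states that $-\sum_I\ln f_I+\beta^2F$ is an $(r+\beta^2\nu)$-s.c.b. for $G(S)$.

Put $a=\epsilon\sqrt{m/\nu}$. If $a\le2$, take $\ell=1$. Then $p=2$, and $r=m\le4\Lambda$ because $\ln(1+a)\ge a/2$. If $a>2$, take $\ell=\lceil a^2\rceil$. Then $r\le1+\nu/\epsilon^2\le\Lambda$ and $p\le2+2\epsilon^{-1}\ln(1+a)$. In both cases $r+\beta^2\nu\le C\Lambda$. ■

## 2.4 Accuracy versus the barrier parameter

Propositions 2.1 and 2.2 give the main result.

**Theorem 2.1** *Let $m\ge1$, $\nu\ge2$ and $0<\epsilon\le\ln2$. Both for packing and for covering,*
$$\inf_S\ \vartheta(S,\nu)\ \asymp\ \nu+\frac{\nu}{\epsilon^2}\ln^2\!\Big(1+\epsilon\sqrt{m/\nu}\Big),$$
*where $S$ ranges over all $\epsilon$-surrogates in $\mathbb R^m$. For $\epsilon>\ln 2$, the same holds for covering, and it holds for packing if $S$ ranges over the down-closed surrogates.*

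For $\epsilon\le\ln 2$, two ranges deserve mention. If $m\le\nu/\epsilon^2$, the right-hand side has order $\nu+m$. Here no surrogate improves on the ordinary logarithmic barrier by more than a constant factor in the worst case. If $m\ge(\nu/\epsilon^2)^2$, then $m^{1/4}\le\epsilon\sqrt{m/\nu}\le m^{1/2}$, and the right-hand side has order $\nu\epsilon^{-2}\ln^2m$. Here both constructions of [11] are optimal.

# 3 One Instance for All Symmetric Approximations

The instances in Lemma 2.2 depend on $S$, and they have many proportional rows. For permutation-invariant sets we can remove both features.

Let $k,T\ge1$ be integers, and let $0<\epsilon\le1/100$. In this section,
$$R:=\lceil1/c_0\rceil,\qquad d:=\big\lfloor(T/(4\epsilon))^2\big\rfloor,\qquad n:=kd,\qquad\delta:=\frac1{4\sqrt d}.$$
Then $\delta\le1/100$ and $\epsilon\le T\delta\le1.5\,\epsilon$.

The $m$ row indices are divided into groups $I_0,\dots,I_T$, with $|I_g|=nR^g$. Each index has a label $(b,i)$ with $b\le k$ and $i\le d$. Every label occurs exactly $R^g$ times in $I_g$. The primary domain is
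$$\mathbf K=\mathbf L^{T+1+m}\times(\mathbf L^d)^k,\qquad\nu=2k+2 .$$
A point $\xi\in\mathbf K$ has components $(s,u,v)\in\mathbb R\times\mathbb R^{T+1}\times\mathbb R^m$ and $(t_b,x_b)$ for $b\le k$. For $j\in I_g$ with label $(b,i)$, put
$$(A\xi)_j:=2s+u_g+v_j+t_b+x_{b,i}.$$
These forms are positive on $\operatorname{int}\mathbf K$. Let $G=\{\xi\in\mathbf K:A\xi\le\mathbf 1\}$.

No constraint is close to being redundant. Indeed, if $s=v_j=1$ and all other variables vanish, then row $j$ equals 3 and every other row equals 2.

**Theorem 3.1** *For this instance, let $S\subset\mathbb R^m$ be any closed convex permutation-invariant set such that $[0,e^{-\epsilon}]^m\subseteq S$ and $G(S)\subseteq G$. Then every s.c.b. for $G(S)$ has parameter $\vartheta>n/C_0$. In particular, if $T$ is so large that $R^T\ge2n$, then*
$$\vartheta\ge c\,\nu\,\epsilon^{-2}\ln^2m .$$

**Proof.** Suppose that $C_0\vartheta\le n$. For $x\in\mathbb R^n$, define $Px\in\mathbb R^m$ by $(Px)_j=x_{b,i}$, where $(b,i)$ is the label of $j$.

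$1^0$. Let $z(g,\alpha,\beta)$ be the vector that equals $\alpha$ on $I_g$ and $\beta$ elsewhere. Call it *admissible* if $\beta\ge3/4$ and $|\alpha-\beta|<1/4$. In that case $z(g,\alpha,\beta)+Px=A\xi(x)$, where $\xi(x)$ has the given $x$-components and
$$s=\tfrac12\big(\beta-\tfrac14\big),\qquad u_g=\alpha-\beta,\qquad t_1=\dots=t_k=\tfrac14,$$
with all remaining components zero. The point $\xi(0)$ is interior to $\mathbf K$. Since $G(S)\subseteq G$, an admissible vector that belongs to $S$ has all entries at most 1.

$2^0$. We claim that, for $g=T,T-1,\dots,0$, the set $S$ contains a vector $y=z(g,\alpha,\beta)$ whose mean entry $\mu$ satisfies
$$\alpha=e^{-\epsilon}+2\tau,\qquad|\mu-e^{-\epsilon}|\le4\tau,\qquad\text{where }\tau=(T-g)\delta.\tag{6}$$
For $g=T$, take $y=e^{-\epsilon}\mathbf 1$.

Each such vector is admissible. To see this, note that $|\beta-\mu|\le|\alpha-\mu|\le6\tau$. This is trivial for $g=T$, and follows from $|I_g|\le m/2$ for $g<T$. As $\tau\le0.015$, we get $|\alpha-\beta|\le0.18$ and $\beta\ge0.84$. By $1^0$, all entries of $y$ lie in $[0.84,1]$.

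$3^0$. We pass from $g\ge1$ to $g-1$. Put $z=(1-4\delta)y+\delta\mathbf 1$. Then $0\le y-z\le3\delta\mathbf 1$, and $z$ is admissible. Moreover,
$$z+[-\delta,\delta]^m=(1-4\delta)\,y+4\delta\,[0,\tfrac12]^m\subseteq S .$$
By $1^0$, the set
$$Q=\{x:\ \|x_b\|_2\le\tfrac14\text{ for all }b,\ \ z+Px\in S\}$$
is a section of $G(S)$ through an interior point. It contains $[-\delta,\delta]^n$.

Take $x\in Q$ from Lemma 2.1. At least $c_0nR^g\ge|I_{g-1}|$ of the entries of $z+Px$ in $I_g$ are at least $\alpha+2\delta$. Choose a set $J$ of exactly $|I_{g-1}|$ of them. The entries of $z$ on $J$ are at most $\alpha$. Hence, for some $\lambda\in[0,1]$, the vector $z+\lambda Px\in S$ has mean exactly $\alpha+2\delta$ on $J$.

The mean entry of $Px$ equals that of $x$, which is at most $\delta$ in absolute value by the Cauchy–Schwarz inequality. So the mean entry of $z+\lambda Px$ differs from $\mu$ by at most $4\delta$. Permute the coordinates so that $J$ becomes $I_{g-1}$, and then average over all permutations that preserve $I_{g-1}$. The result belongs to $S$ and satisfies (6) for $g-1$.

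$4^0$. At $g=0$ we have $\alpha=e^{-\epsilon}+2T\delta\ge1+\epsilon$. This contradicts $2^0$, so $\vartheta>n/C_0$. Finally, $n\ge kT^2/(32\epsilon^2)$, and $R^T\ge2n$ implies $m\le2nR^T\le R^{2T}$. These two facts give the last assertion. ■

The $p$-norm set of [11] with $p=\lceil\epsilon^{-1}\ln m\rceil$ satisfies the hypotheses of the theorem and attains its bound up to a constant factor.

# 4 The Orthant as the Primary Domain

For $\mathbf K=\mathbb R^n_+$, the universal barrier has parameter $O(n)$, so no larger lower bound can hold for all barriers. The barriers of [11, Section 2], however, have the special form
$$\Psi(Ax)-w\sum_{i=1}^n\ln x_i,\tag{7}$$
where $\Psi$ and $w$ do not depend on $A$. Barriers of this form obey our lower bound even for linear programs. The reason is the following transfer principle, which is proved in the appendix.

**Proposition 4.1** *Let $S\subset\mathbb R^m$ be a surrogate, let $\Psi\in\mathcal C^3(\operatorname{int}S)$, and let $w>0$ and $n\ge3$. Suppose that (7) is a $\vartheta$-s.c.b. for $\{x\ge0:Ax\in S\}$ for every nonnegative $m\times n$ matrix $A$ without zero rows. Then $\vartheta(S,n)\le26\,\vartheta$.*

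Combining this with Proposition 2.1, we obtain:

**Corollary 4.1** *If, in addition, $S$ is a regular $\epsilon$-surrogate, then $\vartheta\ge c\,\Lambda(m,n,\epsilon)$.*

For example, $\Lambda(2^n,n,1/n)\asymp n^5$. Hence the bound $O(n^5)$ computed for these values in [11, Section 2.3] is optimal among barriers of the form (7) with data-independent $\Psi$ and $w$.

# 5 Other Secondary Domains

## 5.1 Matrix inequalities

Let $\mathbb S^N$ be the space of symmetric $N\times N$ matrices. Define matrix surrogates by replacing the boxes of Definition 2.2 with intervals in the semidefinite order. For packing, this means
$$\{Y:0\preceq Y\preceq e^{-\epsilon}I\}\subseteq\mathcal S\subseteq\{Y:0\preceq Y\preceq I\}.$$
An instance is now a linear map sending $\operatorname{int}\mathbf K$ to positive definite matrices, and $\vartheta(\mathcal S,\nu)$ is defined as before.

**Corollary 5.1** *Let $0<\epsilon\le\ln2$. Every packing or covering matrix $\epsilon$-surrogate $\mathcal S\subset\mathbb S^N$ satisfies $\vartheta(\mathcal S,\nu)\ge c\,\Lambda(N,\nu,\epsilon)$. If $N\ge(\nu/\epsilon^2)^2$, then*
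$$\inf_{\mathcal S}\vartheta(\mathcal S,\nu)\asymp\nu\,\epsilon^{-2}\ln^2N .$$

**Proof.** The set $S=\{z:\operatorname{Diag}(z)\in\mathcal S\}$ is an $\epsilon$-surrogate. Each scalar instance gives a diagonal matrix instance with the same feasible set. So Proposition 2.1 gives the lower bound. For integers $p\ge2$, [11, Theorem 4.1] gives parameter $O(p^2\nu)$ for the constraints $\operatorname{Tr}(Y^{p})\le1$ and $\operatorname{Tr}(Y^{-p})\le1$. Taking $p=\lceil\epsilon^{-1}\ln N\rceil$ gives the upper bound. ■

The same proof applies to block-diagonal matrices of total order $N$.

## 5.2 Variable right-hand sides

The cones in [11] allow a variable right-hand side $t$ that is common to all constraints. It is natural to ask for the same compression when the constraints are $u_j\le v_j$, with both sides positive linear forms on $\mathbf K$. No data-independent cone achieves this.

**Proposition 5.1** *Let $0\le\epsilon\le\ln2$, and let $S\subset\mathbb R^m\times\mathbb R^m$ be a closed convex cone with*
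$$\{(u,v):0\le u\le e^{-\epsilon}v\}\subseteq S\subseteq\{(u,v):0\le u\le v\}.$$
*Then there is a linear map $A$, positive on $\operatorname{int}\mathbf L^m$, such that $\{\xi\in\mathbf L^m:A\xi\in S\}$ has nonempty interior and each of its barriers has parameter greater than $m/C_0$.*

**Proof.** Put $\delta=m^{-1/2}$ and $\lambda=(1+5\delta)/(1+3\delta)$. For $v\ge0$, let $U_j(v)=\max\{u_j:(u,v)\in S\}$. This function is positively homogeneous. It is upper semicontinuous, because $S$ is closed and $0\le u\le v$ on $S$.

$1^0$. For $j=0,\dots,m$, we construct $(u,v)\in S$ such that $v$ is supported in $\{1,\dots,j\}$ and
$$U_i(v)<\lambda u_i\qquad\text{for all }i\le j.\tag{8}$$
Start with the origin, and suppose that $(u,v)$ has been constructed for $j-1$. Let $\theta\in[1/2,1]$ be the supremum of $U_j(v')$ over all $v'\ge0$ supported in $\{1,\dots,j\}$ with $v'_j=1$. Choose such a $v'$ and a point $(u',v')\in S$ with $\lambda u'_j>\theta$.

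For every $\tau>0$, the point $(u,v)+\tau(u',v')$ satisfies (8) for $i=j$. For small $\tau$, upper semicontinuity preserves (8) for $i<j$.

$2^0$. For $j=m$, we have $0<u\le v$. Put $z=u/(1+3\delta)$. The cone $S$ contains $[0,u/2]\times\{v\}$, and the center $(u/4,v)$ of this box is interior to $S$. By identity (5), $B(z)\times\{v\}\subseteq S$ and $(z,v)\in\operatorname{int}S$. Define
$$A(t,x)=\big((z_j(t+x_j))_{j\le m},\ tv\big).$$
The section $t=1$ of the feasible set passes through an interior point, is compact, and contains $[-\delta,\delta]^m$. If $C_0\vartheta\le m$, Lemma 2.1 gives a point of this section with $x_j\ge5\delta$ for some $j$. Then $U_j(v)\ge\lambda u_j$, which contradicts (8). ■

The rows of this instance may have very different scales. The proposition does not cover methods that first rescale the rows using the data.

# 6 The $\|\cdot\|_p$-Sets and Lipschitz Continuous Gradients

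For $p\ge2$, put
$$B_p=\Big\{z\in\mathbb R^m_+:\sum_jz_j^p\le1\Big\},\qquad B_{-p}=\Big\{z\in\mathbb R^m:z>0,\ \sum_jz_j^{-p}\le1\Big\}.$$

**Proposition 6.1** *Let $0\le\epsilon\le\ln2$. Let $S$ be a closed convex set with $e^{-\epsilon}B_p\subseteq S\subseteq B_p$, or with $e^{\epsilon}B_{-p}\subseteq S\subseteq B_{-p}$. Then*
$$\vartheta(S,\nu)\ge c\min\{p^2\nu,\ me^{-\epsilon p}\}.$$

**Proof.** The set $S$ is an $(\epsilon+p^{-1}\ln m)$-surrogate. It is regular, since in the packing case $y\in S$ implies $[0,y/2]\subseteq\frac12B_p\subseteq S$. We use the notation of Section 2.2.

If $n>me^{-\epsilon p}$, then (4) gives $\vartheta\ge c\,me^{-\epsilon p}$. Otherwise, Corollary 2.1 applies, and $\kappa T\ge\epsilon p$. Take $\alpha=e^{-\epsilon}m^{-1/p}$ for packing, and its reciprocal for covering. The point given by the corollary lies in $B_p$ or $B_{-p}$, respectively. In either case,
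$$me^{-\kappa T}\cdot\frac{e^{-\epsilon p}}m\cdot e^{p\delta T}\le1 .$$
Thus $p\delta T\le\kappa T+\epsilon p\le2\kappa T$. By (4), $\vartheta\ge p^2\nu/(24C_0\kappa^2)$. ■

**Corollary 6.1** *For all $p\ge2$, $\ \vartheta(B_{p},\nu)\asymp\vartheta(B_{-p},\nu)\asymp\nu+\min\{m,\ p^2\nu\}$.*

**Proof.** The lower bound follows from (2) and from Proposition 6.1 with $\epsilon=0$. The upper bound $Cp^2\nu$ is that of [11], recalled in the proof of Proposition 2.2. For the upper bound $\nu+Cm$, compose the $O(m)$-parameter universal barrier for $B_{\pm p}$ [6, Theorem 2.5.1] with $A$, and add the barrier for $\mathbf K$. ■

The sets $G(B_{\pm p})$ are the sections $t=1$ of the cones $\mathbf K(\pm p)$ of [11]. So, for $m\ge p^2\nu$, the parameter proved there for these cones has the optimal worst-case order.

Tunçel and Nemirovski also asked whether their iteration bound could be reduced to order $\sqrt{\gamma/\epsilon}$ in the presence of a $\gamma$-Lipschitz gradient [11, Section 7]. As evidence, they proved that the squared matrix $p$-norm has $\gamma=2(p-1)$ with respect to that norm.

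Proposition 6.1 applies to the diagonal restriction of this function. If $\epsilon\le\ln2$ and $m\ge p^2\nu e^{\epsilon p}$, every data-independent $\epsilon$-approximation $S$ of its unit sublevel set satisfies
$$\sqrt{\vartheta(S,\nu)/\nu}\ \ge\ c\,\gamma .$$
The right-hand side is $c\sqrt{\gamma\epsilon}$ times $\sqrt{\gamma/\epsilon}$, and this factor is unbounded for fixed $\epsilon$. Hence the proposed improvement cannot hold in general through a smaller barrier parameter for such approximations.

# 7 Conclusion and Future Work

When the constraints are numerous, the $p$-norm and log-exp constructions are optimal among data-independent approximations, whatever barrier is used with the competing set. Three questions are not settled here.

1. What is the best parameter for general primary cones and matrix inequalities when the approximation may depend on the data and need not be symmetric?
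2. Does the lower bound of Theorem 2.1 persist when the primary domain is the cone of $\nu\times\nu$ positive semidefinite matrices, in the range $\Lambda(m,\nu,\epsilon)\le\nu^2$?
3. What are the best constants in Lemma 2.1 and Theorem 2.1?

# APPENDIX

**Proof of Proposition 4.1.**

$1^0$. Let $z\in\operatorname{int}S$, and let $|u_j|\le z_j$ for all $j$. Consider the matrix whose first two columns are $(z+u)/2$ and $(z-u)/2$, and whose other columns are zero. We apply Definition 2.1 to (7) at $x=\mathbf 1$, writing $e_i$ for the coordinate vectors.

The direction $e_3$ gives $w\ge1$. The direction $e_3+\dots+e_n$ gives
$$\vartheta\ge w(n-2)\ge wn/3.\tag{9}$$
Along $\mathbf 1+\tau(e_1-e_2)$, the function (7) equals $\Psi(z+\tau u)-w\ln(1-\tau^2)$. Write $\psi_i=D^i\Psi(z)[u,\dots,u]$. By homogeneity in $u$, whenever $\rho\ge 0$ and $|u_j|\le\rho z_j$ for all $j$, we have
$$\alpha:=\psi_2+2w\rho^2\ge0,\qquad|\psi_3|\le2\alpha^{3/2},\qquad\psi_1^2\le\vartheta\alpha.\tag{10}$$

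$2^0$. Let $(\mathbf K,A)$ be any $n$-instance, and let $F$ be an $n$-s.c.b. for $\mathbf K$. On $\operatorname{int}G(S)=\{x\in\operatorname{int}\mathbf K:Ax\in\operatorname{int}S\}$, define
$$\Phi(x):=\Psi(Ax)+5wF(x).$$
Fix $x$ and $h$, and put $\rho=(D^2F(x)[h,h])^{1/2}$. By (B3), $x\pm h/\rho'\in\mathbf K$ for every $\rho'>\rho$. Hence $|(Ah)_j|\le\rho\,(Ax)_j$ for all $j$, and (10) applies with $z=Ax$ and $u=Ah$. We obtain
$$D^2\Phi(x)[h,h]=\alpha+3w\rho^2\ge0 .$$
Since $w\ge1$ and $3^{3/2}>5$,
$$|D^3\Phi(x)[h,h,h]|\le2\alpha^{3/2}+10w\rho^3\le2\alpha^{3/2}+2(3w\rho^2)^{3/2}\le2(\alpha+3w\rho^2)^{3/2}.$$
By the Cauchy–Schwarz inequality and (9),
$$\big(D\Phi(x)[h]\big)^2\le\big(\sqrt{\vartheta\alpha}+5w\rho\sqrt n\big)^2\le\Big(\vartheta+\frac{25wn}3\Big)(\alpha+3w\rho^2)\le26\,\vartheta\,D^2\Phi(x)[h,h].$$

$3^0$. It remains to show that $\Phi\to+\infty$ at every boundary point $\bar x$ of $G(S)$. By (10), the function $\Phi-3wF$ is convex, so it is bounded below on bounded sets. This settles the case $\bar x\in\partial\mathbf K$.

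Otherwise, $\bar z=A\bar x$ is a positive boundary point of $S$. Take $x^0\in\operatorname{int}G(S)$. Let $u$ be a positive multiple of $A(x^0-\bar x)$ with $|u_j|\le\bar z_j$ for all $j$. Apply the hypothesis to the matrix with columns $(\bar z+u)/2,\ (\bar z-u)/2,\ 0,\dots,0$. As $\tau\downarrow0$, the points $\mathbf 1+\tau(e_1-e_2)$ approach the boundary of its feasible set from inside. Therefore $\Psi(\bar z+\tau u)\to+\infty$.

Thus $\Phi\to+\infty$ along the segment from $x^0$ to $\bar x$. For a convex function, the limit along a segment from an interior point equals the lower limit at $\bar x$ [8, Theorem 7.5]. Hence $\Phi$ is a $26\vartheta$-s.c.b. for $G(S)$. ■
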